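\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pen}{\operatorname{pen}}
\numberwithin{equation}{section}

\title{\sc A Force-Balance Method for Recovering Bounded-Degree Neighbor Graphs from Multiple Randomized Visualizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planar visualization usually distorts the neighborhoods of a high-dimensional dataset, and it is natural to ask how much can be regained by combining several. Existing guarantees for consensus methods assume a statistical model for the distortions. We instead analyze the optimizer that produces them. We consider neighbor embedding algorithms with noisy gradients, such as UMAP-type negative sampling, run with a known update rule, a small constant learning rate and a random stopping time. We prove that $O(\log n)$ independent plots of $n$ samples determine an unweighted neighbor graph of bounded degree \emph{exactly}, in polynomial time, provided the noise excites every edge. The excitation can be computed from the plots, and the condition holds for every such graph if the algorithm uses added jitter on a bounded canvas. The dimension of the data and the bounded initial layouts are arbitrary, and the runs need not converge or mix. The number of epochs, the required resolution and the tolerated fraction of adversarial plots do not depend on $n$. We show that order $\log n$ plots are necessary in the jittered setting. In contrast, if the graph is $d$-regular without 4-cycles and the runs stay near one layout with distinct points, every weighted average of the plotted distances finds only an $O(d^{-1/2})$ fraction of the neighbors.

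\medskip
\noindent\emph{KEY WORDS}: data visualization; consensus embedding; negative sampling; neighbor graph; structure learning.
\end{abstract}

\section{INTRODUCTION}

Neighbor embedding algorithms such as t-SNE \citep{tsne}, LargeVis \citep{largevis} and UMAP \citep{umap} are among the most widely used tools for exploring high-dimensional data. They summarize a dataset by a graph that joins each sample to its nearest neighbors. They then draw this graph in the plane, pulling neighbors together and pushing other pairs apart. Much of the graph is lost from view in this second step, and different runs lose different parts of it.

This has led to methods that combine visualizations. \citet{msz} proposed a spectral method that takes several plots of a dataset, scores them around each sample, and averages their distance matrices with the scores as weights. It needs no access to the data. Their analysis assumes that, after scaling, the plotted distances equal the true ones plus identically distributed and weakly correlated distortions. They ask whether other combinations, such as geometric or harmonic averages, would do better, and how visualizations should be combined optimally.

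For algorithms that see the data only through a neighbor graph, this question has a natural ceiling: no combination of plots can reveal more than the graph. We show that a logarithmic number of plots can reach the ceiling. The idea is to read a plot as a record of forces. Even when two neighbors are drawn apart in every plot, each still pulls on the other. These pulls must balance the repulsion and the optimizer's own noise, which gives one equation for every pair of samples. We solve these equations for the graph.

\subsection{Related Works}

Besides the spectral method, consensus visualizations have been built from medians of distance matrices \citep{tomo} and from multi-view scaling \citep{an}; see also \citet{sun} and \citet{nylund}. These methods seek the structure that the plots have in common. A separate literature shows how much a single plot must lose \citep{chari,snoeck,bergam,li}. \citet{chanpuriya} reconstruct graphs from node embeddings of higher dimension. We know of no earlier result that recovers the input graph from $O(\log n)$ planar outputs of a nonlinear visualization algorithm.

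The closest mathematical results concern the learning of interaction networks. Sparse Markov random fields can be learned from $O(\log n)$ samples of the Gibbs distribution \citep{bresler,vuffray,shah}. \citet{jayakumar} extend such results, for discrete variables, to metastable states of reversible chains. \citet{bento} learn linear stochastic dynamics from a trajectory, and \citet{dettling} do so from stationary snapshots; both assume an irrepresentability condition. Here the dynamics are nonlinear, need not be reversible or near stationarity, and are seen once per run.

Our estimating equation is a moment condition of the kind used by \citet{hansen} for Markov processes and by \citet{yaida} for stochastic gradient descent. Its quadratic loss is a relative of score matching \citep{hyvarinen} and of the self-test losses of \citet{gao}. The penalties and their basic inequality come from the lasso and the group lasso \citep{yuan}. We add a curvature bound that holds at finite time without convexity, mixing or irrepresentability, and an iteration that turns this bound into exact recovery.

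\subsection{Main Contributions}

Our guarantees concern graphs of bounded weighted degree and independent runs of known update rules, with a small constant learning rate and a random stopping time.
\begin{itemize}
\item We give a polynomial-time method that estimates the affinities from $O(\log n)$ plots. Its mean squared error, weighted by an observable excitation of each pair, is small for every such graph (Theorem \ref{thm:mse}).
\item If the weights are integers and every edge is excited, recovery is exact (Theorem \ref{thm:exact}). With jitter and a bounded canvas the excitation condition is automatic, and the combination loses no information about the graph (Corollary \ref{cor}).
\item When the runs start at a common isolated local minimum with distinct points, all weighted averages of distances miss most edges of a regular graph of large degree without 4-cycles (Theorem \ref{thm:avg}).
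\item In the setting of Corollary \ref{cor}, no method can succeed with $o(\log n)$ plots (Theorem \ref{thm:lower}).
\end{itemize}

\section{RESULTS}

\subsection{Force-Balance Methodology}

\subsubsection{Neighbor Embedding Algorithms}

The dataset enters through a symmetric nonnegative $n\times n$ affinity matrix $A$ with zero diagonal, for instance the adjacency matrix of its nearest neighbor graph. A layout is $x=(x_1,\dots,x_n)\in(\R^2)^n$, and $\|x\|_\infty=\max_i|x_i|$. One epoch of the algorithm, with learning rate $\eta$, is
\begin{equation}\label{dyn}
x_i^{t+1}=x_i^t-\eta\{f_i(x^t;A)+\zeta_i^t+\beta_i^t\},\qquad
f_i(x;A)=\sum_jA_{ij}\nabla\phi(x_i-x_j)+r_i(x).
\end{equation}
Here $\phi$ is the attractive potential and $r_i$ collects the remaining forces. The noise $\zeta_i^t$ has mean zero and covariance $C_i(x^t)$. The term $\beta_i^t$ is a small unknown error in evaluating the forces. The functions $(\phi,r,C)$ are known to the analyst and may differ from plot to plot.

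\begin{example}[Negative sampling]\label{ex:neg}
Let $\phi(z)=\alpha\log(1+|z|^2)$ with $\alpha>0$, and let $G:\R^2\to\R^2$ be bounded and Lipschitz. In every epoch, sample $i$ draws $m_i$ independent uniform partners $l$, and each contributes $G(x_i-x_l)$ to its gradient. Then
\[
r_i(x)=m_i\,\E_l\,G(x_i-x_l),\qquad C_i(x)=m_i\operatorname{Cov}_l\{G(x_i-x_l)\}.
\]
UMAP with kernel parameters $a=b=1$, unit edge weights and a constant learning rate has this form, with $G(z)=-2z/\{(0.001+|z|^2)(1+|z|^2)\}$ clipped coordinatewise. Its rates $m_i$ are proportional to the degrees, so in that case the degrees must be known. Updating the positions one at a time, in any order, gives an error $|\beta_i^t|=O(\eta)$.
\end{example}

\begin{example}[t-SNE forces]\label{ex:tsne}
Let $\phi(z)=\log(1+|z|^2)$, $w_{il}=(1+|x_i-x_l|^2)^{-1}$, $Z=\sum_{i\ne l}w_{il}$ and $r_i=-(4n/Z)\sum_lw_{il}^2(x_i-x_l)$. If $A_{ij}=p_{j|i}+p_{i|j}$, then $f$ is $n$ times the gradient of the t-SNE loss.
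\end{example}

The \emph{jittered version} of either example makes two changes. It adds to $\zeta_i^t$ an independent vector, uniform on a disc of radius $\sigma>0$; jitter was already used by \citet{sne}. It also adds an inward force outside the disc of radius $R$, which keeps the layout in the disc of radius $R+2$ (Section \ref{sec:ex}). We treat Example \ref{ex:neg} with or without these changes, and Example \ref{ex:tsne} only with them.

\subsubsection{A Balance Equation for Each Pair of Samples}

For a pair $e=(i,j)$ with $i<j$, write
\[
F_e=\nabla\phi(x_i-x_j),\quad J_e=\nabla^2\phi(x_i-x_j),\quad C_e=C_i+C_j,\quad f_e(W)=f_i(x;W)-f_j(x;W),
\]
where $W$ is a trial affinity matrix. For two such matrices define
\begin{equation}\label{psi}
\Psi_e(W,W')=\langle F_e,f_e(W)\rangle-\frac\eta2\big\{\tr(J_eC_e)+f_e(W')^\top J_ef_e(W')\big\}.
\end{equation}
To second order, one epoch changes $\phi(x_i-x_j)$ by $-\eta\Psi_e(A,A)$ in expectation. These changes telescope along a run. Hence $\Psi_e(A,A)$ has mean close to zero at a random epoch, whether or not $e$ is an edge and whether or not the run has converged.

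How well these equations determine $A_e$ is governed by the \emph{excitation}
\[
v_e=\tr(J_eC_eJ_e).
\]
To first order, $\eta^2v_e$ is the variance that one epoch of noise adds to $F_e$.

\subsubsection{Solving for the Graph}

Let $\widehat\E$ denote the average over the $K$ observed plots, each evaluated with its own $(\phi,r,C)$, and put $\hat v_e=\widehat\E v_e$. For a symmetric matrix $U$ with zero diagonal, let $\|U\|_1=\sum_e|U_e|$ and
\begin{gather*}
g_i(U)=\sum_jU_{ij}\nabla\phi(x_i-x_j),\qquad Q_i(U)=\widehat\E|g_i(U)|^2,\\
\pen(U)=\lambda\|U\|_1+\sqrt\lambda\sum_iQ_i(U)^{1/2}.
\end{gather*}
The vector $(\widehat\E\Psi_e(W,W'))_e$ is the gradient in $W$ of the convex quadratic
\[
\mathcal L(W;W')=\widehat\E\Big[\frac12\sum_i|f_i(x;W)|^2-\frac\eta2\sum_eW_e\big\{\tr(J_eC_e)+f_e(W')^\top J_ef_e(W')\big\}\Big].
\]
Algorithm \ref{alg} minimizes this function repeatedly, each time shrinking toward the rounded previous solution. It solves $O(\log n)$ second-order cone programs of polynomial size.

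\begin{algorithm}[t]
\caption{Force-balance combination of multiple visualizations}\label{alg}
\begin{algorithmic}
\State {\bf Input:} $K$ plots and their update rules; a bound $M$; a level $\lambda>0$; a set $\mathcal E$ of candidate pairs.
\State 1. {\bf Initialize:} let $\mathcal A$ be the set of affinity matrices supported on $\mathcal E$ with row sums at most $M$. Set $W^0=B^0=0$ and $H=\lceil\log_2(2M^4n/\lambda)\rceil$.
\State 2. {\bf Refine:} for $h=0,\dots,H-1$,
\State \hspace{4mm}(i) let $W^{h+1}$ minimize $\mathcal L(W;W^h)+\pen(W-B^h)$ over $\mathcal A$, up to additive error $\lambda$;
\State \hspace{4mm}(ii) round each entry of $W^{h+1}$ to a nearest integer to obtain $B^{h+1}$.
\State {\bf Output:} the affinities $\widehat W=W^H$ and the graph $\widehat B=B^H$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Justifications}

\subsubsection{General Model for the Candidate Visualizations}

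Let $n\ge2$. We assume the following for every run, with a common constant $M\ge2$.
\begin{itemize}
\item[\bf(C1)] The row sums of $A$ are at most $M$. The potential $\phi$ is even and $C^3$, its derivatives of orders one to three have norm at most $M$, and $0\le\phi(z)\le M\log(2+|z|)$. Moreover $|r_i|\le M$, and $|r_i(x)-r_i(x')|\le M\sum_j\pi_{ij}|x_j-x_j'|$ for some stochastic matrix $\pi$.
\item[\bf(C2)] Given the past, $\zeta_1^t,\dots,\zeta_n^t$ are uncorrelated, with mean zero and covariances $C_i(x^t)$. Moreover $|\zeta_i^t|\le M$, $|\beta_i^t|\le\mu$, $\|C_i\|\le M^2$ and $\|C_i(x)-C_i(x')\|\le M\|x-x'\|_\infty$.
\item[\bf(C3)] The initial layouts satisfy $\|x^0\|_\infty\le R$. Given these and the data, the $K$ runs are independent. Run $k$ returns its layout $X^{(k)}$ at its own independent time, uniform on $\{1,\dots,T\}$. We observe layouts $\widetilde X^{(k)}$ with
\[
\frac1K\sum_{k=1}^K\min\{1,\|\widetilde X^{(k)}-X^{(k)}\|_\infty\}\le\gamma .
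\]
\end{itemize}
The initial layouts may depend on the data in any way. They may all coincide, or come from an earlier phase of optimization. The errors $\beta_i^t$ may depend on the graph and on the current noise. The last condition allows both rounding to a pixel grid and adversarial replacement of some plots. None of the conditions requires a plot to resemble the data. Section \ref{sec:ex} verifies (C1) and (C2) for the examples.

The guarantees hold in the following regime, for $\epsilon,\delta\in(0,1)$:
\begin{equation}\label{regime}
\eta\le c\epsilon^2,\quad
\frac{\log(2+R+T)}{T}\le c\eta^2\epsilon^2,\quad
K\ge\frac{\log(n/\delta)}{c\eta^2\epsilon^4},\quad
\mu\le c\epsilon\sqrt\eta,\quad
\gamma\le c\eta\epsilon^2 .
\end{equation}
We take $\lambda=c_0\eta\epsilon^2$. The positive constants $c_0$ and $c$ are fixed in Section \ref{sec:main}. They depend only on $M$, and their reciprocals are polynomial in $M$. Only the condition on $K$ involves $n$. The condition on $\mu$ admits errors of order $\eta$ once $\eta$ is small.

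\subsubsection{Convergence of the Estimated Affinities}

Our first result needs no further assumption.

\begin{theorem}\label{thm:mse}
Assume {\rm(C1)--(C3)} and \eqref{regime}, and let $\mathcal E$ contain all pairs. With probability at least $1-\delta$,
\[
\frac1n\sum_e\hat v_e\,(\widehat W_e-A_e)^2\le\epsilon .
\]
\end{theorem}

The sum has $\binom n2$ terms and is divided only by $n$. The weights are observable, so the analyst knows on which pairs the bound is informative.

\subsubsection{Exact Recovery and Optimal Combination}

\begin{theorem}\label{thm:exact}
Assume {\rm(C1)--(C3)} and \eqref{regime}. Suppose that $A$ has integer entries, and let $\mathcal E=\{e:\hat v_e\ge\epsilon\}$. With probability at least $1-\delta$ the following holds: if every edge of $A$ lies in $\mathcal E$, then $\widehat B=A$.
\end{theorem}

Theorems \ref{thm:mse} and \ref{thm:exact} are proved in Section \ref{sec:main} of the Supplement. When $\mathcal E$ contains all pairs, the plots themselves confirm the hypothesis on the edges. In both examples (with $\alpha=1$ in the second), $J_e$ has the eigenvalue $2\alpha/(1+|x_i-x_j|^2)$, so
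\begin{equation}\label{vlow}
v_e\ge\frac{4\alpha^2\lambda_{\min}(C_e)}{(1+|x_i-x_j|^2)^2}.
\end{equation}
It therefore suffices that each edge has bounded length and nondegenerate noise in a constant fraction of the plots. Negative sampling alone can supply this noise. For the unclipped UMAP repulsion and $m_i\ge1$, $C_i$ is singular only for collinear layouts. Its smallest eigenvalue stays bounded below along layouts in a fixed disc whose empirical distributions converge to a law with a density (Section \ref{sec:ex}). For the jittered algorithms no hypothesis on the plots is needed.

\begin{corollary}\label{cor}
Fix $d$, $R$, $\sigma>0$, and the jittered version of Example \ref{ex:neg} (with bounded rates) or of Example \ref{ex:tsne}. There are positive constants $\eta,T,\gamma,C_0$, independent of $n$, with the following property. For every graph on $n$ vertices with maximum degree at most $d$, Algorithm \ref{alg} recovers the graph with probability at least $1-\delta$ from $K\ge C_0\log(n/\delta)$ plots satisfying {\rm(C3)}.
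\end{corollary}

For these algorithms, this settles how well plots can be combined. Take any procedure whose input is the graph, such as a consensus of arbitrarily many further visualizations of it. Applying that procedure to $\widehat B$ reproduces its output distribution within total variation distance $\delta$. Thus, for any goal concerning the underlying noiseless structure, $O(\log n)$ plots are as good as the graph, up to $\delta$.

The corollary also gives exact assessment without the data. For a plot made by any method, the fraction of the neighbors of sample $i$ that are displayed as its neighbors is a function of that plot and $A$. With probability at least $1-\delta$, it is computed without error from $\widehat B$, for all samples and all plots at once.

\subsubsection{Limitations of Averaging Distances}

Call a rule for combining distance matrices \emph{unanimous} if row $j$ of its output ranks $l$ strictly before $i$ whenever $l$ is strictly closer than $i$ to $j$ in every plot. The spectral meta-distance is unanimous. So are medians and arithmetic, geometric and harmonic means, under any sample-wise normalization and any nonnegative weights, even weights chosen with knowledge of the data.

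\begin{theorem}\label{thm:avg}
Let $A$ be a $d$-regular graph without 4-cycles. Assume {\rm(C1)--(C3)} with $\mu\le\sqrt\eta$ and $\gamma=0$. Suppose that all runs have $f=\nabla L$ for the same loss $L$, invariant under rigid motions. Suppose that they start at a local minimum $x^*$ which has distinct points and is an isolated critical point up to rigid motions. Then there are $c_*,\eta_*>0$, independent of $K$ and $T$, such that for $\eta\le\eta_*$ the following holds with probability at least $1-KTe^{-c_*/\eta}$. For every unanimous rule, the lists of $d$ nearest neighbors that it produces contain at most a fraction
\[
6/d+\sqrt{12/d}
\]
of the $nd$ true ordered neighbor pairs.
\end{theorem}

Theorem \ref{thm:avg} is proved in Section \ref{sec:avg}. Every $d$-regular graph is the $d$-nearest neighbor graph of a dataset, namely one with Gram matrix $I+A/(2d)$. Example \ref{ex:neg} with equal rates and the unclipped UMAP repulsion has the required gradient form. If $x^*$ is not collinear, all pairs are excited near $x^*$ by \eqref{vlow}. For small $\eta$, and $K,T$ polynomial in $1/\eta$ and satisfying \eqref{regime}, Theorems \ref{thm:exact} and \ref{thm:avg} then apply to the same plots. Averaging finds few neighbors, while force balance finds all of them.

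\subsubsection{Necessity of the Noise and of the Number of Plots}

Some condition on the noise is needed. In Example \ref{ex:neg} with equal rates, remove the noise and start half of the samples at one location and half at another. All $d$-regular bipartite graphs between the halves then give the same trajectory. The order of $K$ cannot be improved either, even at infinite resolution.

\begin{theorem}\label{thm:lower}
In the setting of Corollary \ref{cor}, let $\mu=\gamma=0$ and $n\ge20d$. If a method recovers every graph of maximum degree at most $d$ from $K$ plots with probability at least $1/2$, then
\[
K\ge c_1\frac{d\log(n/d)}{\log\{(R+2)/(\eta\sigma)\}}
\]
for an absolute constant $c_1>0$.
\end{theorem}

Theorem \ref{thm:lower} is proved in Section \ref{sec:lower}.

\section{DISCUSSION}

A collection of visualizations can contain far more than its consensus. Under the conditions above, plots that all share the same distortions still determine the whole neighbor graph, because the remaining information lies in their small fluctuations. This also bears on privacy: releasing many labeled plots of a dataset can amount to releasing its neighbor graph.

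The results have clear limits. They are optimal in $n$, but the constants from our proofs are too large to guide practice, and we report no experiments. Unlike the spectral method, ours needs the update rules and the coordinates on their original scale. It does not cover deterministic t-SNE, graphs with hubs of unbounded degree, random sampling of edges, or UMAP's default kernel and decaying learning rate. The exact target is the graph of the observed data, so any error made in building that graph remains. It would be of particular interest to remove the need to know the sampling rates, and to decide whether $K$ can stay bounded as $\eta\to0$.

\newpage
\appendix
\begin{center}{\Large Supplement}\end{center}

\section{Proof of Main Theorems}

\subsection{Notations}

We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$, where $C$ is bounded by a fixed polynomial in $M$. We condition on the data and the initial layouts. For a statistic $h$ of a plot, $\bar\E h=K^{-1}\sum_k\E h(X^{(k)})$ is its mean over the unperturbed plots. Put
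\[
\bar v_e=\bar\E v_e,\quad \bar Q_i(U)=\bar\E|g_i(U)|^2,\quad Q=\sum_iQ_i,\quad\bar Q=\sum_i\bar Q_i,\quad \widehat\Psi=\widehat\E\Psi,\quad\bar\Psi=\bar\E\Psi .
\]
We also use $F_{ij}=\nabla\phi(x_i-x_j)$ and $J_{ij}=\nabla^2\phi(x_i-x_j)$ for ordered pairs. Since $\phi$ is even, $F_{ji}=-F_{ij}$ and $J_{ji}=J_{ij}$.

Throughout, $\Delta$ is a difference of two affinity matrices with row sums at most $M$. We write $\|\Delta_i\|_1=\sum_j|\Delta_{ij}|$ and $\langle\Delta,\Psi\rangle=\sum_e\Delta_e\Psi_e$. For any vectors $y_i\in\R^2$,
\begin{equation}\label{basic}
|\Delta_e|\le M,\qquad\sum_i\|\Delta_i\|_1^2\le4M\|\Delta\|_1,\qquad
\sum_e\Delta_e\langle F_e,y_i-y_j\rangle=\sum_i\langle g_i(\Delta),y_i\rangle .
\end{equation}
By (C1), $|f_i|\le M^2+M$, and for a fixed nonnegative matrix $\Gamma$,
\begin{equation}\label{lip}
|f_i(x;A)-f_i(x';A)|\le\sum_l\Gamma_{il}|x_l-x_l'|,\qquad\sum_l\Gamma_{il}\le3M^2 .
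\end{equation}
We always have $\eta,\mu\le1$. In particular, each sample moves by $O(\eta)$ in one epoch.

\subsection{Conditions for the Examples: Proof of Corollary \ref{cor}}\label{sec:ex}

The potential $\alpha\log(1+|z|^2)$ satisfies (C1). In Example \ref{ex:neg}, $r_i$ and $C_i$ are bounded. Between layouts $x$ and $x'$ they change by at most a constant times
\begin{equation}\label{avglip}
|x_i-x_i'|+\frac1n\sum_l|x_l-x_l'| .
\end{equation}
The noise is bounded and independent across samples. So (C1) and (C2) hold with $M$ depending only on $\alpha$, $G$, and the largest rate and row sum. If positions are updated one at a time, define $\zeta_i^t$ by evaluating the sampled repulsions at $x^t$. Each force is in fact evaluated at a layout within $O(\eta)$ of $x^t$, so $\mu=O(\eta)$.

Consider the unclipped UMAP repulsion and a unit vector $a$. Since $G(0)=0$ and $G(z)$ is a nonzero multiple of $z$, $a^\top C_ia=0$ forces $\langle a,x_i-x_l\rangle=0$ for all $l$. Also, $y\mapsto\langle a,G(z-y)\rangle$ is analytic and nonconstant, so it has positive variance under any law with a density. By compactness in $(a,z)$ and equicontinuity, these variances are uniformly bounded below, and remain so under weakly close laws. This proves the statements following \eqref{vlow}.

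For the jittered versions, first replace $Z$ in Example \ref{ex:tsne} by $\max(Z,Z_0)$, where $Z_0=n(n-1)/\{1+(2R+4)^2\}$. This changes nothing when $\|x\|_\infty\le R+2$. It makes $r_i$ bounded and Lipschitz with respect to \eqref{avglip}, uniformly in $n$. In either example, let $M_1$ bound the norm of the sum of all forces, noise and errors on a sample. The inward force is the additional term
\[
M_1\min\{1,(|x_i|-R)_+\}\,x_i/|x_i|
\]
in $r_i$, which preserves (C1). Suppose that $2\eta M_1\le1$. If $|x_i^t|\le R+1$, then $|x_i^{t+1}|\le R+2$. If $|x_i^t|>R+1$, then $|x_i^{t+1}|\le|x_i^t|$. Hence $\|x^t\|_\infty\le R+2$ for all $t$.

The jitter gives $C_e\succeq(\sigma^2/2)I$. By \eqref{vlow}, every pair in every unperturbed plot has
\[
v_e\ge v_0:=2\alpha^2\sigma^2\{1+(2R+4)^2\}^{-2}.
\]
As $v_e$ is bounded and Lipschitz, $\hat v_e\ge v_0-O(\gamma)$. Take $\epsilon=\min(v_0,1)/2$, then $\eta$ and $\gamma$ small and $T$ large. The set $\mathcal E$ contains all pairs, and Corollary \ref{cor} follows from Theorem \ref{thm:exact}. \qed

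\subsection{Recovery of the Graph: Proof of Theorems \ref{thm:mse} and \ref{thm:exact}}\label{sec:main}

We use two lemmas, proved in Section \ref{sec:aux}. The first says that the true graph nearly solves the balance equations. The second says that a change of the graph on excited pairs changes the forces.

\begin{lemma}\label{lem:bal}
Under {\rm(C1)--(C3)}, for every $\Delta$,
\[
|\langle\Delta,\bar\Psi(A,A)\rangle|\le\mu\sum_i\bar Q_i(\Delta)^{1/2}+O\Big(\eta^2+\eta\mu+\frac{\log(2+R+T)}{\eta T}\Big)\|\Delta\|_1 .
\]
\end{lemma}

\begin{lemma}\label{lem:curv}
There is $C_1\ge1$, polynomial in $M$, with the following property. Assume {\rm(C1)--(C3)} and $T\ge1/\eta$. Let $\tau$ be a positive integer such that $s=\eta\tau\le1/C_1$ and $\mu^2\le\eta s$. Then for every $\Delta$,
\[
\bar Q(\Delta)\ge\frac{\eta s}2\sum_e\bar v_e\Delta_e^2-C_1\eta s^2\|\Delta\|_1 .
\]
\end{lemma}

\paragraph{Choice of constants.} Put
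\[
s_0=\frac{\epsilon}{10^4C_1M},\qquad\lambda=8C_1\eta s_0^2,\qquad\tau=\lceil s_0/\eta\rceil .
\]
This defines $c_0$. We now choose $c$ small in terms of $M$; each requirement below asks only that $1/c$ exceed a polynomial in $M$. By \eqref{regime}, $s\in[s_0,2s_0]$, Lemma \ref{lem:curv} applies, $C_1\eta s^2\le\lambda/2$ and $\mu\le\sqrt\lambda$.

\paragraph{Concentration.} The statistics $\Psi_e(A,A)$, $v_e$ and $\langle F_{ij},F_{il}\rangle$ number at most $3n^3$. Each is $O(1)$, and is $O(1)$-Lipschitz in $\|\cdot\|_\infty$. By Hoeffding's inequality and (C3), with probability at least $1-\delta$ their averages under $\widehat\E$ and $\bar\E$ all differ by at most
\[
\omega=O\big(\sqrt{\log(n/\delta)/K}+\gamma\big)=O(\sqrt c\,\eta\epsilon^2).
\]
We work on this event, and the rest of the proof is deterministic. For every $\Delta$,
\begin{equation}\label{qq}
|Q_i(\Delta)-\bar Q_i(\Delta)|\le\omega\|\Delta_i\|_1^2 .
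\end{equation}

Define $\Phi(\Delta)=Q(\Delta)+\lambda\|\Delta\|_1$. Lemma \ref{lem:curv}, \eqref{qq} and \eqref{basic} give
\[
Q(\Delta)\ge\frac{\eta s_0}2\sum_e\hat v_e\Delta_e^2-\Big\{\frac\lambda2+O(\omega)\Big\}\|\Delta\|_1 .
\]
For small $c$ the braces are at most $\lambda$. Since $\eta s_0/(2\lambda)=625M/\epsilon$, we obtain
\begin{equation}\label{curv}
\sum_e\hat v_e\Delta_e^2\le\frac{\epsilon}{625M\lambda}\,\Phi(\Delta).
\end{equation}
Next, \eqref{qq} gives $\bar Q_i^{1/2}\le Q_i^{1/2}+\sqrt\omega\|\Delta_i\|_1$. By \eqref{regime}, the coefficient of $\|\Delta\|_1$ in Lemma \ref{lem:bal} is $O(c\eta\epsilon^2)$, and so is $\mu\sqrt\omega$. Hence, for small $c$,
\begin{equation}\label{score}
|\langle\Delta,\widehat\Psi(A,A)\rangle|\le\sqrt\lambda\sum_iQ_i(\Delta)^{1/2}+\frac\lambda4\|\Delta\|_1 .
\end{equation}

\paragraph{One iteration.} In both theorems $A\in\mathcal A$. Write
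\[
W=W^{h+1},\quad W'=W^h,\quad B=B^h,\quad\Delta=W-A,\quad\Delta'=W'-A,
\]
and let $S$ be the set of rows in which $B$ differs from $A$. The forces under $W'$ and $A$ are $O(1)$, and they differ by $g_i(\Delta')$. By \eqref{psi}, the Cauchy--Schwarz inequality and \eqref{basic},
\begin{align}
|\langle\Delta,\widehat\Psi(A,W')-\widehat\Psi(A,A)\rangle|
&\le O(\eta)\sum_i\|\Delta_i\|_1Q_i(\Delta')^{1/2}\notag\\
&\le\tfrac1{16}Q(\Delta')+O(\eta^2)\|\Delta\|_1
\le\tfrac1{16}Q(\Delta')+\tfrac\lambda4\|\Delta\|_1 .\label{plug}
\end{align}
Since $\mathcal L$ is quadratic, comparing the objective at $W$ and at $A$ gives
\begin{equation}\label{opt}
\tfrac12Q(\Delta)+\langle\Delta,\widehat\Psi(A,W')\rangle\le\pen(A-B)-\pen(W-B)+\lambda .
\end{equation}
We have $\|W-B\|_1\ge\|\Delta\|_1-\|A-B\|_1$. Also $Q_i^{1/2}$ is a seminorm that depends only on row $i$. Therefore
\[
\pen(A-B)-\pen(W-B)\le2\lambda\|A-B\|_1-\lambda\|\Delta\|_1+\sqrt\lambda\Big\{\sum_{i\in S}Q_i(\Delta)^{1/2}-\sum_{i\notin S}Q_i(\Delta)^{1/2}\Big\}.
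\]
Insert this, \eqref{score} and \eqref{plug} into \eqref{opt}. The square-root terms cancel for $i\notin S$, and the remaining ones satisfy
\[
2\sqrt\lambda\sum_{i\in S}Q_i(\Delta)^{1/2}\le\tfrac14Q(\Delta)+4\lambda|S| .
\]
This leaves
\[
\tfrac14Q(\Delta)+\tfrac\lambda2\|\Delta\|_1\le\tfrac1{16}Q(\Delta')+2\lambda\|A-B\|_1+4\lambda|S|+\lambda .
\]
With $\Phi_h=\Phi(W^h-A)$, it follows that
\begin{equation}\label{rec}
\Phi_{h+1}\le\tfrac14\Phi_h+8\lambda\|A-B^h\|_1+16\lambda|S|+4\lambda .
\end{equation}
Initially $\Phi_0\le2M^4n$, so $2^{-H}\Phi_0\le\lambda$.

\paragraph{Completing the proof of Theorem \ref{thm:mse}.} Rounding at most doubles a nonnegative number, so $\|A-B^h\|_1\le3Mn/2$. Since $|S|\le n$ and $M,n\ge2$, \eqref{rec} gives $\Phi_{h+1}\le\Phi_h/4+21\lambda Mn$. Thus $\Phi_H\le29\lambda Mn$, and \eqref{curv} proves the theorem. \qed

\paragraph{Completing the proof of Theorem \ref{thm:exact}.} Now $A-B^h$ has integer entries, so $|S|\le2\|A-B^h\|_1$. If $B_e^h\ne A_e$, then $|W_e^h-A_e|\ge1/2$, and hence
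\[
|B_e^h-A_e|\le2|W_e^h-A_e|\le4(W_e^h-A_e)^2 .
\]
Both $W^h$ and $A$ are supported on pairs with $\hat v_e\ge\epsilon$. By \eqref{curv},
\begin{equation}\label{ham}
\|A-B^h\|_1\le\frac{4\Phi_h}{625M\lambda}.
\end{equation}
Substituting in \eqref{rec} gives
\[
\Phi_{h+1}\le\Big(\frac14+\frac{160}{625M}\Big)\Phi_h+4\lambda\le\frac12\Phi_h+4\lambda .
\]
Thus $\Phi_H\le9\lambda$. By \eqref{ham}, the integer $\|A-B^H\|_1$ is smaller than one, so $\widehat B=A$. \qed

\subsection{Limitations of Averaging: Proof of Theorem \ref{thm:avg}}\label{sec:avg}

\paragraph{The runs stay near $x^*$.} This is a standard argument in stochastic approximation \citep{benaim}; constants here may depend on $n$ and $L$. Let $\rho(x)$ be the distance from $x$ to the set of rigid images of $x^*$. Choose $a>0$ so that every strict inequality between two pairwise distances of $x^*$ persists when $\rho(x)\le a$.

Modulo rigid motions, $L$ is a strict Lyapunov function for the flow $\dot x=-\nabla L(x)$ near $x^*$. So there are $b\in(0,a)$ and $\theta>0$ such that a solution starting in $\{\rho\le b\}$ stays in $\{\rho\le a/2\}$, and lies in $\{\rho\le b/2\}$ from time $\theta$ on.

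Consider a block of $\lceil\theta/\eta\rceil$ epochs. By Gronwall's inequality, the iterates differ from the flow started at the same layout by at most a constant times
\[
\eta+\mu+\max_u\Big\|\eta\sum_{t<u}\zeta^t\Big\|_\infty ,
\]
where the sums run within the block. By Azuma's maximal inequality, for small $\eta$ this difference is at most $b/2$, except with probability $e^{-c_*/\eta}$. A block that starts in $\{\rho\le b\}$ then ends there and stays in $\{\rho\le a\}$. A union bound over at most $KT$ blocks shows that all plots satisfy $\rho\le a$, with the stated probability.

\paragraph{A planar count.} All distances below refer to $x^*$. Let $\mathcal H$ be the set of ordered edges $(j,i)$ such that fewer than $d$ other samples are strictly closer to $j$ than $i$ is. On the event above, a unanimous rule can list a true neighbor $i$ among the first $d$ for $j$ only if $(j,i)\in\mathcal H$. Let $D_j$ be the set of $l\ne j$ that are strictly closer to $j$ than some $i$ with $(j,i)\in\mathcal H$. Taking the farthest such $i$ shows that $|D_j|<d$.

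Around each $x_i^*$, divide the plane into six half-open sectors of angle $\pi/3$. This splits $\{j:(j,i)\in\mathcal H\}$ into six classes. Suppose that $j\ne l$ lie in one class, at distances $p\ge q>0$ from $x_i^*$. Then
\[
|x_j^*-x_l^*|^2<p^2+q^2-pq\le p^2,
\]
so $l\in D_j$. As there are no 4-cycles, the pair $\{j,l\}$ determines its common neighbor $i$. The $6n$ classes therefore contain at most $nd$ pairs in total. If $u=|\mathcal H|/(6n)$ is their mean size, convexity gives $3nu(u-1)\le nd$. Hence $u\le1+\sqrt{d/3}$ and $|\mathcal H|\le n(6+\sqrt{12d})$. \qed

\subsection{Necessity of $\log n$ Plots: Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Let $q=\lfloor n/(2d)\rfloor\ge10$. Fix $d$ left groups and $d$ right groups of $q$ samples each. Join each left group to each right group by an arbitrary perfect matching. This gives $N=(q!)^{d^2}$ graphs with the same degree sequence and maximum degree $d$. Let $A$ be uniform among them.

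All plotted points lie in the disc of radius $R+2$, so the joint differential entropy of the plots is at most $Kn\log\{\pi(R+2)^2\}$. Now condition on $A$, the stopping times, and all randomness in each run up to its stopping time except the last jitter. The $Kn$ points are then independent and uniform on discs of radius $\eta\sigma$. Conditioning reduces entropy, so
\[
I(A;X^{(1)},\dots,X^{(K)})\le2Kn\log\{(R+2)/(\eta\sigma)\}.
\]
By Fano's inequality, the left side is at least
\[
\tfrac12\log N-\log2\ge\tfrac14d^2q\log(q/e).
\]
Since $n\ge20d$, this is at least an absolute constant times $nd\log(n/d)$. \qed

\subsection{Proof of Auxiliary Lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:bal}]
Consider one run, continued to time $T+1$. Put $\phi_e^t=\phi(x_i^t-x_j^t)$, $\zeta_e=\zeta_i^t-\zeta_j^t$ and $\beta_e=\beta_i^t-\beta_j^t$. With the other quantities evaluated at $x^t$ and $A$, Taylor's theorem gives
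\[
\phi_e^{t+1}-\phi_e^t=-\eta\langle F_e,f_e+\zeta_e+\beta_e\rangle+\frac{\eta^2}2(f_e+\zeta_e)^\top J_e(f_e+\zeta_e)+O(\eta^3+\eta^2\mu).
\]
Given the past, $\zeta_e$ has mean zero and covariance $C_e$. Hence
\[
\E\Psi_e(A,A)=-\E\langle F_e,\beta_e\rangle-\eta^{-1}\E(\phi_e^{t+1}-\phi_e^t)+O(\eta^2+\eta\mu).
\]
Average over $t=1,\dots,T$. The middle term telescopes. Since $\|x^t\|_\infty\le R+O(\eta t)$, (C1) bounds its average by $O(\log(2+R+T)/(\eta T))$. Now average over the runs, multiply by $\Delta_e$ and sum. By \eqref{basic}, the first term becomes the mean of $-\sum_i\langle g_i(\Delta),\beta_i^t\rangle$. Its absolute value is at most $\mu\sum_i\bar Q_i(\Delta)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:curv}]
We show that the forces cannot undo the noise of the last $\tau$ epochs. Fix a run and a time $t\ge\tau$, and condition on the past up to time $t-\tau$. Write $y^u=x^{t-\tau+u}$ for $0\le u\le\tau$. Let $\bar y^u$ follow \eqref{dyn} from $y^0$ with $\zeta=\beta=0$; it is deterministic under the conditioning. Both trajectories stay within $O(s)$ of $y^0$ in $\|\cdot\|_\infty$. Until the last step, expectations and $L^2$ norms are conditional.

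\emph{Step 1: the displacement is close to the accumulated noise.} Put $z^u=y^u-\bar y^u$ and $N_j^u=-\eta\sum_{w<u}\zeta_j^{t-\tau+w}$. By orthogonality of martingale increments, $\|N_j^u\|_{L^2}\le M\eta\sqrt\tau=M\sqrt{\eta s}$. Moreover,
\[
z_j^u-N_j^u=-\eta\sum_{w<u}\big\{f_j(y^w;A)-f_j(\bar y^w;A)+\beta_j^{t-\tau+w}\big\}.
\]
Let $z_*=\max_{j,u}\|z_j^u\|_{L^2}$. By \eqref{lip} and Minkowski's inequality,
\[
\|z_j^u-N_j^u\|_{L^2}\le3M^2sz_*+s\mu .
\]
Take $C_1\ge6M^2$, so that $3M^2s\le1/2$, and recall that $\mu\le\sqrt{\eta s}$. Then
\begin{equation}\label{disp}
z_*\lesssim\sqrt{\eta s},\qquad\|z_j^\tau-N_j^\tau\|_{L^2}\lesssim s\sqrt{\eta s}.
\end{equation}
These bounds hold for each sample, with no dependence on $n$.

\emph{Step 2: linearization.} Fix $i$, and write $N_j=N_j^\tau$ and $J_{ij}^0=J_{ij}(y^0)$. Integrating the Hessian along a segment gives
\[
F_{ij}(y^\tau)-F_{ij}(\bar y^\tau)=\{J_{ij}^0+O(s)\}(z_i^\tau-z_j^\tau).
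\]
By \eqref{disp}, the value of $g_i(\Delta)$ at $y^\tau$ equals its value at $\bar y^\tau$ plus $V+V'$, where
\[
V=\Big(\sum_j\Delta_{ij}J_{ij}^0\Big)N_i-\sum_{j\ne i}\Delta_{ij}J_{ij}^0N_j,\qquad\|V'\|_{L^2}\lesssim s\sqrt{\eta s}\,\|\Delta_i\|_1 .
\]

\emph{Step 3: the noise terms do not cancel.} By (C2), $N_1,\dots,N_n$ are centered and uncorrelated, and $N_j$ has covariance $\eta s\{C_j(y^0)+O(s)\}$. Put $a_{ij}(x)=\tr\{J_{ij}(x)C_j(x)J_{ij}(x)\}$. Dropping the contribution of $N_i$ gives
\[
\E|V|^2\ge\eta s\sum_j\Delta_{ij}^2\{a_{ij}(y^0)-O(s)\}.
\]
The second moment of $g_i(\Delta)$ at $y^\tau$ is at least its variance, which equals
\[
\E|V+V'-\E V'|^2\ge\tfrac12\E|V|^2-\E|V'|^2 .
\]
Also $a_{ij}(y^\tau)=a_{ij}(y^0)+O(s)$. Removing the conditioning, and evaluating both sides at $x^t=y^\tau$, we get
\begin{equation}\label{row}
\E|g_i(\Delta)|^2\ge\frac{\eta s}2\sum_j\Delta_{ij}^2\,\E a_{ij}-O(\eta s^2)\|\Delta_i\|_1^2 .
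\end{equation}

\emph{Step 4: averaging.} For $t<\tau$, \eqref{row} holds trivially with $O(\eta s)$ in place of $O(\eta s^2)$. These times have probability at most $\tau/T\le s$. So \eqref{row} holds at the random stopping time. Average over the runs and sum over $i$. Since $a_{ij}+a_{ji}=v_e$ and $\sum_i\|\Delta_i\|_1^2\le4M\|\Delta\|_1$, the lemma follows.
\end{proof}

\end{document}
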